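# On the Learnability of Word Embedding Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin and Shen proposed to choose the dimensionality of a word embedding $UD^\alpha$ by minimizing its Pairwise Inner Product (PIP) loss. That loss depends on an unobserved signal matrix, and we ask how close a data-driven rule can come to its minimum. For an arbitrary symmetric $n\times n$ signal in Gaussian noise, we prove that the minimax regret in squared PIP loss has order $n/(\log n)^{2\alpha}$ when $0\le\alpha<1$. At $\alpha=1$ it drops to $O(n^\epsilon)$ for every $\epsilon>0$. For positive semidefinite signals the order is $n/(\log n)^{4\alpha}$, and the same drop also occurs at $\alpha=1/2$, the exponent associated with skip-gram and GloVe. The obstruction is that the loss can have two distant minima, and eigenvalues too small to be recovered can decide which is better.

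## 1 Introduction

Many word embeddings come from factorizing a noisy co-occurrence matrix. One keeps $k$ singular vectors and weights them by the singular values raised to a power $\alpha\in[0,1]$. Yin and Shen (2018) measured the quality of the result by its PIP loss against the noiseless embedding. To select $k$, they estimate the signal spectrum, simulate the loss, and minimize the simulated curve.

This leaves a basic question: **how much loss must any rule pay for not knowing the signal?** We call this excess the regret. With the noise normalized, a fixed threshold has regret $O(n)$ on a vocabulary of size $n$. The best possible worst-case regret is as follows.

| Exponent | All symmetric signals | Positive semidefinite signals |
|---|---|---|
| $0\le\alpha<1$, $\alpha\ne1/2$ | $\asymp n/(\log n)^{2\alpha}$ | $\asymp n/(\log n)^{4\alpha}$ |
| $\alpha=1/2$ | $\asymp n/\log n$ | $O(n^\epsilon)$ |
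| $\alpha=1$ | $O(n^\epsilon)$ | $O(n^\epsilon)$ |

Our contributions are:

1. We give selection rules attaining these rates, with no assumption on the rank, norm or spectral gaps of the signal.
2. We prove that every logarithmic rate in the table is optimal among all rules.
3. We construct signals, including low-rank ones, whose PIP loss has two competing minima.

Throughout, $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_1$ are the Frobenius, operator and nuclear norms. The constants $c,C>0$ may depend on fixed parameters, but not on $n$ or the signal. We take $n$ large, and "with high probability" means with probability tending to one.

## 2 Preliminaries and Background Knowledge

### 2.1 Embeddings from a Noisy Signal Matrix

We observe $\tilde M=M+Z$, where $M$ is real symmetric. The noise $Z$ is a GOE matrix: it is symmetric, with independent centered Gaussian entries of variance $\sigma^2$ above the diagonal and $2\sigma^2$ on it. We assume $\sigma$ is known and rescale so that $\sigma^2=1/n$. For other $\sigma$, squared losses are multiplied by $(\sigma\sqrt n)^{4\alpha}$.

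Put $p=2\alpha$, and list the eigenpairs $(\tilde\lambda_i,\tilde u_i)$ of $\tilde M$ by decreasing $|\tilde\lambda_i|$. The PIP matrix $EE^T$ of the oracle embedding is $|M|^p$, with $0^0=0$. So the squared PIP loss at dimensionality $k\in\{0,\dots,n\}$ is

$$L(k)=\Big\||M|^p-\sum_{i\le k}|\tilde\lambda_i|^p\tilde u_i\tilde u_i^T\Big\|^2 .$$

### 2.2 Rank Selection and Spectral Estimation

For estimating $M$ itself at fixed rank, Gavish and Donoho (2014) found the optimal threshold, and Donoho, Gavish and Romanov (2023) attain the oracle loss. Candès, Sing-Long and Trzasko (2013) give unbiased risk estimates for spectral estimators. Other criteria for word embeddings have been proposed, for example by Hung and Yamanishi (2020). We know of no published regret bound for the PIP loss.

Our upper bounds use the subordination relation of Biane (1997), which Bun et al. (2016) applied to eigenvector overlaps. They also use the fixed-point deconvolution of Arizmendi, Tarrago and Vargas (2020) and Maïda et al. (2020).

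Our lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The closest work is by Thépaut and Verzelen (2021), who showed that non-even Schatten norms can be estimated only at logarithmic rates. That does not imply that selection is hard, because the Schatten term $\operatorname{tr}|M|^{2p}$ cancels when two dimensionalities are compared.

### 2.3 Gaussian Tools

We use the semicircle law, Gaussian concentration, and the standard tail bounds for extreme singular values of Gaussian matrices. We also need two published results.

**Fact A** (Aizenman et al., 2017, Theorem 2). There is an absolute $C$ such that, for every $M$, interval $I$ and $l\ge1$, the number $N(I)$ of eigenvalues of $\tilde M$ in $I$ satisfies $\mathbb P(N(I)\ge l)\le(Cn|I|)^l/l!$.

**Fact B** (Meyer's inequality; Nualart, 2006, Section 1.5). Let $\xi$ be a standard Gaussian vector, and let $V(\xi)$ be a smooth vector field that grows polynomially, as do its derivatives. For $1<q<\infty$,

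$$\|\langle\xi,V\rangle-\operatorname{div}V\|_{L^q}\le C_q\big\|\,\|V\|+\|\nabla V\|\,\big\|_{L^q},$$

where $C_q$ does not depend on the dimension.

## 3 PIP Regret: a Measure for Dimensionality Selection Rules

**Definition 1 (PIP regret).** The regret of a possibly randomized rule $\hat k(\tilde M)$ is $L(\hat k)-\min_kL(k)$.

**Definition 2 (Minimax regret).** For a class $\mathcal M$ of signals,

$$\mathcal R(\alpha,\mathcal M)=\inf_{\hat k}\sup_{M\in\mathcal M}\mathbb E\big[L(\hat k)-\min_kL(k)\big].$$

We write Sym and PSD for the classes of all symmetric and all positive semidefinite matrices. Observing two half-corpus matrices does not change $\mathcal R$, since their average is sufficient in the Gaussian model.

Expanding the square gives the effect of each added dimension:

$$\ell_i:=L(i)-L(i-1)=|\tilde\lambda_i|^p\big(|\tilde\lambda_i|^p-2h_i\big),\qquad h_i=\tilde u_i^T|M|^p\tilde u_i.\tag{1}$$

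Yin and Shen search up to an estimated rank, the number of singular values above $2$. Any rule with this restriction has linear worst-case regret. Indeed, for $M=3I$, every discarded eigenvalue with $|\tilde\lambda_i|\le2$ has $\ell_i\le0$. With high probability more than $0.19n$ of them lie in $[1,2]$, where $\ell_i\le-1$.

Call $I$ *admissible* if it is a subinterval of $[-12,0]$ or $[0,12]$ whose endpoints are not eigenvalues of $\tilde M$. Put $S(I)=\sum_{\tilde\lambda_i\in I}|\tilde\lambda_i|^ph_i$.

**Lemma 1.** *Suppose that estimates $\hat S$ satisfy $|\hat S(I)-S(I)|\le e_n$ for all admissible $I$, with probability at least $1-Cn^{-10}$. Then some rule has expected regret at most $8e_n+C$.*

*Proof.* We have $|y|^p\ge\min(1,y^2)\ge1-2|y-1|$ and $\|(M-\tilde\lambda_i)\tilde u_i\|\le\|Z\|_{op}$. Hence

$$h_i\ge|\tilde\lambda_i|^p\big(1-2\|Z\|_{op}/|\tilde\lambda_i|\big),$$

so $\ell_i\le0$ whenever $|\tilde\lambda_i|\ge4\|Z\|_{op}$.

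Keep all singular values above $12$. Among the dimensionalities that do so, minimize the sum of the remaining increments (1), with $\hat S$ in place of $S$. Each such sum involves two intervals, so it is estimated within $4e_n$. If also $\|Z\|_{op}\le3$, the regret is at most $8e_n$.

Since $h_i\le(|\tilde\lambda_i|+\|Z\|_{op})^p$, the regret never exceeds $Cn(1+\|Z\|_{op})^4$. Cauchy–Schwarz handles the exceptional event. ∎

## 4 How Well Can the Dimensionality Be Selected?

Define the observable quantities

$$G(z)=(\tilde M-z)^{-1},\qquad m(z)=\tfrac1n\operatorname{tr}G(z),\qquad\omega(z)=z+m(z).$$

The next lemma relates them to $M$. Lemmas 2–6 are proved in the appendix.

**Lemma 2.** *Fix $\epsilon>0$. For every symmetric $M$, the following hold with probability at least $1-C_\epsilon n^{-10}$.*

1. *$\|Z\|_{op}\le3$ and $|\operatorname{tr}Z|\le n^\epsilon$.*
2. *$N(I)\le C(n|I|+\log n)$ for all intervals $I\subset[-20,20]$, with $C$ absolute.*
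3. *Let $|z|\le2n$, $\eta=|\operatorname{Im}z|\ge1/n$, $|\zeta|\le n$ and $\operatorname{Im}\zeta\ge1$. For all such $z,\zeta$, and for $W$ equal to the identity, $M/(1+|z|)$ or $(M-\zeta)^{-1}$,*
$$\big|\operatorname{tr}[W(M-\omega)G]-\operatorname{tr}W\big|\le n^\epsilon/\eta.\tag{2}$$

A dyadic decomposition in part 2 gives

$$\sum_i\frac{\eta}{\eta+|\tilde\lambda_i-x|}\le Cn\eta\log n\qquad(|x|\le13,\ 1/n\le\eta\le1).\tag{3}$$

In Sections 4.1 and 4.2 we work on the event of Lemma 2.

### 4.1 The Regret in Two Special Cases: $\alpha=1$ and $\alpha=1/2$

**Theorem 1.** *For every $\epsilon>0$, both $\mathcal R(1,\mathrm{Sym})$ and $\mathcal R(1/2,\mathrm{PSD})$ are $O(n^\epsilon)$.*

*Proof.* In both cases $|M|^p=M^p$, with $p\in\{1,2\}$. Define

$$T(z)=\operatorname{tr}[(M^p-\tilde M^p)G]=\sum_i\frac{h_i-\tilde\lambda_i^p}{\tilde\lambda_i-z},\qquad
\hat T(z)=\begin{cases}nm^2,&p=1,\\ nm(1+2zm+m^2),&p=2.\end{cases}$$

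Let $|z|\le13$ and $1/n\le\eta\le1$. By (2), up to errors $O(n^\epsilon/\eta)$,

$$\operatorname{tr}MG=n+n\omega m,\qquad\operatorname{tr}M^2G=\operatorname{tr}M+\omega\operatorname{tr}MG.$$

The same identities hold exactly with $(\tilde M,z)$ in place of $(M,\omega)$. Also $|m|\le C\log n$ by (3). Subtracting gives $|T-\hat T|\le Cn^\epsilon(\log n)/\eta$.

For admissible $I$, integrate around the rectangle $I\times[-1,1]$:

$$\sum_{\tilde\lambda_i\in I}\tilde\lambda_i^p(h_i-\tilde\lambda_i^p)=-\frac1{2\pi \mathrm i}\oint z^pT(z)\,dz.$$

Up to a known sign and an observable term, the left side is $S(I)$. We estimate it by deleting the two segments where $\eta<1/n$ and replacing $T$ by $\hat T$. The replacement costs $O(n^\epsilon\log^2n)$.

At an endpoint $a$ of $I$,

$$\Big|\int_{-1/n}^{1/n}\frac{(a+\mathrm iy)^p\,dy}{\lambda-a-\mathrm iy}\Big|\le\frac C{1+n|\lambda-a|}.$$

To see this, write $(a+\mathrm iy)^p=a^p+O(|y|)$ and note that the first term integrates to an arctangent. Moreover $|h_i-\tilde\lambda_i^p|\le C(1+|\tilde\lambda_i|)$. By (3), the deletion costs $O(\log n)$. Lemma 1 finishes the proof, since $\epsilon$ is arbitrary. ∎

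### 4.2 The Regret in the Generic Case: $\alpha\in(0,1)$

Now $|t|^p$ is singular at zero. We estimate a Stieltjes transform far from the real axis and continue it towards the singularity. For a constant $R\ge3$, let $\Omega=\{\zeta:\operatorname{Im}\zeta\ge R,\ |\zeta|\le n\}$.

**Lemma 3.** *Let $0<p<2$. Let $\mu$ be a signed measure of total mass zero, with $\int(1+t^2)\,d|\mu|\le C$ and $|\int(t-\zeta)^{-1}d\mu|\le2n^{-1/3}$ on $\Omega$. Then*

$$\Big|\int|t|^pd\mu\Big|\le C(\log n)^{-p}.$$

*If $\mu$ is supported on $[0,\infty)$, the bound improves to $C(\log n)^{-2p}$.*

**Theorem 2.** *For $0<\alpha<1$,*

$$\mathcal R(\alpha,\mathrm{Sym})\le\frac{Cn}{(\log n)^{2\alpha}},\qquad\mathcal R(\alpha,\mathrm{PSD})\le\frac{Cn}{(\log n)^{4\alpha}}.$$

*Proof.* For admissible $I$, put $f(x)=|x|^p1_I(x)$. With $(\lambda_a,u_a)$ the eigenpairs of $M$, define

$$\nu=\frac1n\sum_au_a^Tf(\tilde M)u_a\,\delta_{\lambda_a}.$$

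Then $S(I)=n\int|t|^pd\nu$. The measure $\nu$ is positive, its mass is observable, and $\int t^2d\nu\le12^2\cdot15^2$. Its Stieltjes transform is $F(\zeta)=\frac1n\operatorname{tr}Wf(\tilde M)$, where $W=(M-\zeta)^{-1}$.

Take $\epsilon=1/10$. Since $W(M-\omega)=I+(\zeta-\omega)W$, inequality (2) reads

$$\Big|m(z)+(\zeta-\omega(z))\tfrac1n\operatorname{tr}WG(z)-\tfrac1n\operatorname{tr}W\Big|\le n^{-9/10}/\eta.\tag{4}$$

We use this twice. First, for $\zeta\in\Omega$ the map $z\mapsto\zeta-m(z)$ is a contraction of the disc $|z-\zeta|\le1$. Its fixed point $z_\zeta$ satisfies $\omega(z_\zeta)=\zeta$. So $m(z_\zeta)$ estimates $\frac1n\operatorname{tr}W$ within $n^{-9/10}$.

Second, take $z=x\pm\mathrm i\eta$ with $|x|\le12$ and $\eta=n^{-1/2}$. Part 2 of Lemma 2 bounds $|\operatorname{Im}\omega(z)|$ by an absolute constant. Choose $R$ to exceed that constant by at least one. Then (4) gives

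$$\tfrac1n\operatorname{tr}WG(z)=\frac{m(z_\zeta)-m(z)}{\zeta-\omega(z)}+O(n^{-2/5}).\tag{5}$$

Let $f_\eta$ be the Poisson smoothing of $f$, so that

$$f_\eta(\tilde M)=\frac1{2\pi\mathrm i}\int f(x)\,[G(x+\mathrm i\eta)-G(x-\mathrm i\eta)]\,dx.$$

The function $f$ is a signed mixture of steps, with bounded total weight. Smoothing a step at $a$ changes its value at $\lambda$ by at most $C\eta/(\eta+|\lambda-a|)$. By (3), $\frac1n\|f(\tilde M)-f_\eta(\tilde M)\|_1\le C\eta\log n$. Integrating (5) therefore gives an observable $\hat F$ with $|\hat F-F|\le n^{-1/3}$ on $\Omega$, simultaneously for all admissible $I$.

Now choose a positive measure $\hat\nu$ with the same mass and second-moment bound as $\nu$, whose Stieltjes transform is within $n^{-1/3}$ of $\hat F$ on $\Omega$. In the PSD case, also require support in $[0,\infty)$. These convex constraints are feasible on our event, because $\nu$ satisfies them.

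Set $\hat S(I)=n\int|t|^pd\hat\nu$, or zero if the constraints are infeasible. Apply Lemma 3 to $\nu-\hat\nu$, and then Lemma 1. ∎

### 4.3 Eigenvalues Far Below the Noise Make These Rates Optimal

**Theorem 3 (Main theorem).**

1. *For $0\le\alpha<1$, $\mathcal R(\alpha,\mathrm{Sym})\asymp n/(\log n)^{2\alpha}$. If $\alpha>0$, the lower bound already holds for signals of operator norm at most $3$ and rank at most $\gamma_0n$, for any fixed $\gamma_0>0$.*
2. *For $0\le\alpha<1$ with $\alpha\ne1/2$, $\mathcal R(\alpha,\mathrm{PSD})\asymp n/(\log n)^{4\alpha}$.*
3. *In the remaining cases, $\mathcal R=O(n^\epsilon)$ for every $\epsilon>0$.*

*Proof.* For $\alpha=0$, the upper bound follows from $|\ell_i|\le1$. The signals $0$ and $n^{-2}I$ give observations at total variation distance $o(1)$. Their regrets are $\hat k$ and $n-\hat k$, which gives the lower bound.

By Theorems 1 and 2, only the lower bounds for $0<p<2$ remain, with $p\ne1$ in the PSD case. Fix small constants $\gamma,b>0$ with $b^2\le\gamma/4$. Put $K=\lceil10\log n\rceil$ and

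$$\rho=b/K\ \text{ for Sym},\qquad\rho=b/K^2\ \text{ for PSD}.$$

**Lemma 4.** *There are probability measures $\pi_0,\pi_1$ with the same first $K$ moments, supported on $[-b,b]$ for Sym and on $[0,b]$ for PSD, such that*

$$\int t^4d\pi_\theta\le C\rho^4,\qquad a_1-a_0\ge c\rho^p,\qquad\text{where }a_\theta=\int|t|^pd\pi_\theta.$$

Let $r=\lfloor\gamma n\rfloor$, and let $\Pi$ be a projector of rank $2r$. Let $B$ be a known symmetric matrix with $B\Pi=0$ and $\|B\|_{op}\le3$. For $\theta\in\{0,1\}$, draw

$$M=B+A,\qquad A=\sum_{a=1}^rt_aw_aw_a^T.$$

Here the $t_a$ are independent with law $\pi_\theta$, and $(w_a)$ is an independent uniform orthonormal frame in the range of $\Pi$. Write $\mathbb P_\theta,\mathbb E_\theta$ for the resulting probability and expectation.

**Lemma 5.** *The laws of $\tilde M$ under $\mathbb P_0$ and $\mathbb P_1$ are within $n^{-5}$ in total variation.*

Let $g$ be either $|x|^p$ or a fixed smooth function of compact support. Put

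$$\Gamma=\operatorname{tr}g(\tilde M)^2-2\operatorname{tr}\big[g(\tilde M)|M|^p\big].$$

**Lemma 6.** *Changing one eigenvalue of $M$ within $[-3,3]$ changes $\mathbb E\Gamma$ by at most $C$. Moreover $\operatorname{Var}_\theta\Gamma\le Cn$, and*

$$\mathbb E_0\Gamma-\mathbb E_1\Gamma=(a_1-a_0)\,\mathbb E\operatorname{tr}[\Pi g(B+Z)]+o(n\rho^p).$$

In Section 5 we construct, for each class, a pair $B,g$ with three properties.

- **(a) Two minima.** There are indices $k_0=k_0(\tilde M)$ and $k_1$ such that the following holds with high probability under both priors. We have $L(k_1)-L(0)=\Gamma$. Also $L(k)\ge L(0)$ for $k\le k_0$, and $L(k)\ge L(k_1)$ for $k>k_0$.
- **(b) A tie.** $|\mathbb E_0\Gamma+\mathbb E_1\Gamma|\le C$.
- **(c) Overlap with the hidden block.** $\mathbb E\operatorname{tr}[\Pi g(B+Z)]\ge cn$.

Given these, Lemmas 4 and 6 and Chebyshev's inequality give $\Delta\ge cn\rho^p$ such that, with high probability, $\Gamma\ge\Delta$ under $\mathbb P_0$ and $\Gamma\le-\Delta$ under $\mathbb P_1$.

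By (a), choosing $\hat k>k_0$ then costs at least $\Delta$ under $\mathbb P_0$. Choosing $\hat k\le k_0$ costs at least $\Delta$ under $\mathbb P_1$. Lemma 5 gives

$$\mathbb P_0(\hat k>k_0)+\mathbb P_1(\hat k\le k_0)\ge1-n^{-5}.$$

So for some signal, the regret is at least $\Delta$ with probability $1/2-o(1)$. ∎

On these signals, $\max_kL(k)=O(n)$ with high probability. Hence, for $0<\alpha<1$, every rule exceeds the optimal *unsquared* PIP loss by a factor $1+c(\log n)^{-2\alpha}$, with probability $1/2-o(1)$, on some low-rank signal.

## 5 Two Signals with Competing Minima

It remains to verify (a)–(c).

### 5.1 A Low-Rank Signal Can Rank Harmful Dimensions above Useful Ones

Fix $\gamma<\min(1/10,\gamma_0/3)$. Let $\Pi'$ be a projector of rank $r$, and let $U$ have $j=\lfloor\delta n\rfloor$ orthonormal columns. Take the ranges of $\Pi,\Pi',U$ mutually orthogonal, and set

$$B=\beta\Pi'+U\Theta U^T.$$

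The matrix $\Theta$ is diagonal, with $j_+$ entries $\kappa_+>0$ and $j-j_+$ entries $\kappa_-<0$. The term $\beta\Pi'$ makes positive outliers slightly less useful than negative outliers of the same magnitude.

We choose $\beta$ small, and then $\delta\le\gamma$ and $b$ small in terms of $\beta$. In particular $\operatorname{rank}M\le3\gamma n$. In Steps 1–4, $O(\cdot)$ and $o(\cdot)$ refer to $\beta\to0$, matrix errors are in operator norm, and $c$ does not depend on $\beta$.

**Step 1: resolvent estimates.** Let $s(x)$ be the solution of $x=s+1/s$ with $|s|<1$. Put

$$v=-s'-s^2=\frac{s^4}{1-s^2},\qquad\phi=s+\beta\gamma v.$$

Consider $R_0=(x-Z)^{-1}$ on the complex annulus $2.04\le|x|\le4$, and a unit vector $u$ in the range of $U$. The semicircle law gives $u^TR_0u\to s$ and $u^TR_0^2u\to-s'$.

For real $x$, the component of $R_0u$ orthogonal to $u$ has a uniform direction, so $u^TR_0\Pi'R_0u\to\gamma v$. This extends to the annulus by analyticity.

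These quadratic forms are Lipschitz in $Z$ on $\{\|Z\|_{op}\le2.01\}$. Each therefore deviates from its limit by $\beta^2$ with probability at most $Ce^{-c\beta^4n}$. For small $\delta$, we may take a union bound over a $1/4$-net of $9^j$ vectors $u$ and a finite net of points $x$.

If $b\le\beta^2$, then

$$R_1:=(x-\beta\Pi'-A-Z)^{-1}=R_0+\beta R_0\Pi'R_0+O(\beta^2).$$

So with high probability, uniformly for $2.05\le|x|\le3$,

$$U^TR_1U=\phi I+O(\beta^2),\quad U^TR_1^2U=-\phi'I+O(\beta^2),\quad U^TR_1\Pi'R_1U=\gamma vI+O(\beta).\tag{6}$$

The middle estimate follows from the first, on the larger annulus, by Cauchy's formula.

**Step 2: placing the outliers.** For real $x$, define

$$H(x)=\frac{|\phi(x)|^{2-p}+\beta^p\gamma v(x)}{|\phi'(x)|}.$$

For $x>0$ we have

$$|\phi(\pm x)|=s\Big(1\pm\beta\gamma\frac vs\Big),\qquad|\phi'(\pm x)|=|s'|\Big(1\pm\beta\gamma\frac{dv}{ds}\Big).$$

Since $v$ is even and $dv/ds\ge4v/s$, it follows that $H(-x)-H(x)\ge c\beta$.

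As $\beta\to0$, the equation $x^p=H(x)+H(-x)$ becomes $(1+s^2)^p=2(1-s^2)$. The two sides cross at a unique $s_0\in(0,1)$, and $1/5<s_0^2<1/2$. So the original equation has a root

$$x_*=s_0+1/s_0+o(1)\in(2.12,2.69).$$

Put $x_\pm=x_*\pm c'\beta$, with $c'>0$ small. Then

$$x_+^p-2H(x_+)\ge c\beta,\qquad x_-^p-2H(-x_-)\le-c\beta.\tag{7}$$

Set $\kappa_\pm=1/\phi(\pm x_\pm)$, so that $|\kappa_\pm|<3$.

**Step 3: the first $j$ increments.** For real $2.05\le|x|\le3$, the eigenvectors of $\tilde M$ at $x$ are the vectors $R_1Uy$ with

$$(\Theta^{-1}-U^TR_1U)y=0.$$

This matrix increases with $x$. By (6), there are $j_+$ eigenvalues at $x_++O(\beta^2)$ and $j-j_+$ at $-x_-+O(\beta^2)$. By interlacing, all others lie in $[-2.05,2.05]$.

For a unit outlier eigenvector $R_1Uy$, (6) gives $\|y\|^2=1/|\phi'|+O(\beta^2)$. The component of $y$ in the block of opposite sign is $O(\beta^2)$. Therefore

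$$h_i=y^T|\Theta|^{p-2}y+\beta^p\|\Pi'R_1Uy\|^2+O(b^p)=H(\tilde\lambda_i)+o(\beta).$$

The positive outliers come first, since $x_+-x_-=2c'\beta$. By (1) and (7),

$$\ell_i\ge c\beta\quad(i\le j_+),\qquad\ell_i\le-c\beta\quad(j_+<i\le j).\tag{8}$$

**Step 4: the remaining increments.** Integrate the identity

$$U^T(x-\tilde M)^{-1}U=\big((U^TR_1U)^{-1}-\Theta\big)^{-1}$$

over circles of radius $0.05$ about $\pm x_*$. By (6), the projector $P$ onto the outliers satisfies $U^TPU=(1-s_0^2)I+o(1)$. Thus for $i>j$ we have $\|U^T\tilde u_i\|^2\le s_0^2+o(1)$, and hence $h_i\le s_0^{2-p}+o(1)$.

Now $(2s_0)^p\ge\min(1,4s_0^2)>2s_0^2$, so $2^p>2s_0^{2-p}$. There is therefore a fixed $\tau\in(0,2)$ such that $\ell_i\ge0$ whenever $i>j$ and $|\tilde\lambda_i|\ge\tau$. By the semicircle law, Weyl's inequality and interlacing, there are at least $cn$ such indices. If $k$ is beyond all of them, then

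$$L(k)-L(j)\ge cn-C\operatorname{tr}|M|^p\ge\big(c-C(\beta^p+\delta+b^p)\big)n>0.$$

So $L(k)\ge L(j)$ for every $k>j$.

**Step 5: the three properties.** Take $g\ge0$ smooth and compactly supported, zero on $[-2.05,2.05]$, and equal to $|x|^p$ for $2.1\le|x|\le3$. Then (a) holds with $k_0=j_+$ and $k_1=j$.

By (8) and $|\Gamma|\le Cn$, the quantity $\mathbb E_0\Gamma+\mathbb E_1\Gamma$ is negative at $j_+=0$ and positive at $j_+=j$. By Lemma 6 it moves in bounded steps, so some $j_+$ satisfies (b).

For (c), take $A=0$. By (6), each outlier eigenvector has squared mass close to $1-s_0^2$ on the range of $U$, and close to $\gamma s_0^2$ on the range of $\Pi'$. So it has squared mass at least $1/10$ on $\ker B$. Invariance under rotations of $\ker B$ gives $\mathbb E\operatorname{tr}[\Pi g(B+Z)]\ge c(2r/n)j\ge cn$.

### 5.2 A Flat Positive Spectrum Makes the Choice All-or-Nothing

For the PSD class, take $B=\kappa(I-\Pi)$ and $g(x)=|x|^p$. Then $\Gamma=L(n)-L(0)$.

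**The tie.** Let $X-\kappa$ have the semicircle law, and put

$$J(\kappa)=\mathbb E\big[|X|^{2p}-2\kappa^p|X|^p\big].$$

Then $J(\kappa_0)>0$ for some small $\kappa_0>0$. We claim that $J(\kappa_1)<0$, where $\kappa_1=2$ if $p<1$ and $\kappa_1=2.15$ if $p>1$.

For $p<1$ this follows from $0\le X\le2\kappa_1$. For $p>1$, the function $\psi(q)=\log\mathbb E(X/\kappa_1)^q$ is convex and vanishes at $0$ and $1$. Hence

$$\psi(2p)-\psi(p)\le\psi(4)-\psi(2)=\log\frac{\kappa_1^4+6\kappa_1^2+2}{\kappa_1^4+\kappa_1^2}<\log2.$$

Take $b\le\kappa_0$. Changing $2r$ eigenvalues turns $M$ into $\kappa I$, so Lemma 6 gives $\mathbb E_\theta\Gamma/n=J(\kappa)+O(\gamma)+o(1)$. For small $\gamma$, continuity gives $\kappa\in[\kappa_0,\kappa_1]$ satisfying (b).

**The overlap.** For small $\gamma$, with high probability $\|\tilde M\|_{op}\le4.2$ and

$$\|\tilde Mw\|^2\ge\|(I-\Pi)Zw\|^2\ge0.93\tag{9}$$

for every unit $w$ in the range of $\Pi$. This includes the case $A=0$. Since $w^T|\tilde M|^pw\ge\|\tilde Mw\|^2/4.2^{2-p}$, property (c) follows.

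**The two minima.** Let $k_0=\#\{i:|\tilde\lambda_i|^p\ge2\kappa^p\}$, $k_1=n$ and $q_i=\|\Pi\tilde u_i\|^2$. We have

$$\kappa^p(1-q_i)\le h_i\le\kappa^p,$$

so $L(k)\ge L(0)$ for $k\le k_0$.

Put $\tau=\min(1/5,10^{-1/p}\kappa)$, and suppose $|\tilde\lambda_i|\le\tau$. If $q_i>0$, apply (9) to the normalized vector $\Pi\tilde u_i$. This gives $0.93\le0.04+4.2^2(1-q_i)$. So in all cases $1-q_i\ge1/20$, and $\ell_i\le0$. Thus $L(k)\ge L(n)$ whenever $|\tilde\lambda_{k+1}|\le\tau$.

For the other $k$ with $k_0<k<n$, use $\sum_iq_i=2r$ to get

$$L(k)-L(n)\ge\sum_{i>k}|\tilde\lambda_i|^p\big(2\kappa^p-|\tilde\lambda_i|^p\big)-8\kappa^{2p}r.$$

The summands are nonnegative, and they include all eigenvalues in $[0.9\tau,\tau]\subset(\kappa-2,\kappa+2)$. By the semicircle law and interlacing, the right side is at least $(c-C\gamma)n$, uniformly for $\kappa\in[\kappa_0,\kappa_1]$. This proves (a) for small $\gamma$.

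## 6 Conclusion

We determined how well the PIP-optimal dimensionality can be learned under Gaussian noise. When the oracle PIP matrix is a polynomial in the signal, the regret is subpolynomial. Otherwise the best rule improves on linear regret only by a power of $\log n$, and we identified that power. At $\alpha=1/2$, knowing that the signal is positive semidefinite lowers the regret from $n/\log n$ to $n^{o(1)}$.

We have not determined the exact subpolynomial order, or the rate for signals that are both positive semidefinite and of low rank. Non-Gaussian count noise is also outside our results.

## References

- M. Aizenman, R. Peled, J. Schenker, M. Shamis, S. Sodin (2017). Matrix regularizing effects of Gaussian perturbations. arXiv:1509.01799.
- O. Arizmendi, P. Tarrago, C. Vargas (2020). Subordination methods for free deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.*
- J.-P. Berrut, L. Trefethen (2004). Barycentric Lagrange interpolation. *SIAM Review*.
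- P. Biane (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*
- J. Bun, R. Allez, J.-P. Bouchaud, M. Potters (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*.
- T. Cai, M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- E. Candès, C. Sing-Long, J. Trzasko (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.*
- D. Donoho, M. Gavish, E. Romanov (2023). ScreeNOT: exact MSE-optimal singular value thresholding in correlated noise. *Ann. Statist.*
- M. Gavish, D. Donoho (2014). The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Trans. Inf. Theory*.
- A. Guntuboyina, H. Leeb (2009). Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.*
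- P. T. Hung, K. Yamanishi (2020). Word2vec skip-gram dimensionality selection via sequential normalized maximum likelihood. arXiv:2008.07720.
- O. Lepski, A. Nemirovski, V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- M. Maïda, T. D. Nguyen, T. M. Pham Ngoc, V. Rivoirard, V. C. Tran (2020). Statistical deconvolution of the free Fokker–Planck equation at fixed time. arXiv:2006.11899.
- A. Montanari, D. Reichman, O. Zeitouni (2015). On the limitation of spectral methods. *NeurIPS*.
- D. Nualart (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
- S. Thépaut, N. Verzelen (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.
- Z. Yin, Y. Shen (2018). On the dimensionality of word embedding. *NeurIPS*; arXiv:1812.04224.

## 7 Appendix

We use the representation

$$|t|^p=c_p\int_0^\infty\frac{t^2}{t^2+y^2}\,y^{p-1}dy\qquad(0<p<2).\tag{10}$$

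### 7.1 Proof of Lemma 2

Part 1 is standard. Part 2 follows from Fact A and a union bound over intervals of length $(\log n)/n$.

For part 3, write $Z=\sqrt{2/n}\sum_e\xi_eE_e$, where $(E_e)$ is an orthonormal basis of the symmetric matrices. Put $V_e=\sqrt{2/n}\operatorname{tr}(WE_eG)$. Then

$$\partial_{e'}V_e=-\tfrac2n\operatorname{tr}(WE_eGE_{e'}G),\qquad\sum_eE_eGE_e=\tfrac12\big((\operatorname{tr}G)I+G\big).$$

Since $(M-\omega)G=I-(Z+m)G$, we obtain

$$\langle\xi,V\rangle-\operatorname{div}V=\operatorname{tr}W-\operatorname{tr}[W(M-\omega)G]+\tfrac1n\operatorname{tr}WG^2.$$

Let $X=\|G\|/\sqrt n$ and $X_W=\|GW\|/\sqrt n$. Then

$$\|V\|\le\sqrt2X_W,\qquad\|\nabla V\|\le2XX_W,\qquad\tfrac1n|\operatorname{tr}WG^2|\le XX_W.$$

By Fact B, the left side of (2) has $L^q$ norm at most $C_q\|X_W(1+X)\|_{L^q}$.

Fact A gives $\|N(I)\|_{L^q}\le C_qn\eta$ for intervals of length $\eta\ge1/n$. Summing over a partition of the line gives $\|X^2\|_{L^q}\le C_q/\eta$. Also $X\le1/\eta$.

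If $\|W\|_{op}\le1$, then $X_W\le X$. If $W=M/(1+|z|)$, the identity $GM=I+G(z-Z)$ gives

$$X_W\le\min(1,1/\eta)+(1+\|Z\|_{op})X.$$

In every case the $L^q$ norm is at most $C_q/\eta$.

On $\{\|Z\|_{op}\le3\}$, the error $\operatorname{tr}[(Z+m)GW]$ is $n^C$-Lipschitz in $(z,\zeta)$, uniformly in $M$. Markov's inequality with large $q$, and a net of polynomial size, finish the proof. ∎

### 7.2 Proof of Lemma 3

Let $F(\zeta)=\int(t-\zeta)^{-1}d\mu$. Since $\mu$ has mass zero,

$$\Psi(y):=\int\frac{t^2}{t^2+y^2}\,d\mu=-y\operatorname{Im}F(\mathrm iy).$$

By (10), we must bound $\int_0^\infty y^{p-1}|\Psi(y)|\,dy$. We have $|\Psi(y)|\le2yn^{-1/3}$ on $[R,n^{1/9}]$, and $|\Psi(y)|\le Cy^{-2}$ everywhere. So the range $y\ge R$ contributes $O(n^{-(2-p)/9})$.

For $y<R$, apply the two-constants theorem in the half-plane $\operatorname{Im}\zeta>y/2$, with the disc $|\zeta-2R\mathrm i|\le1$ removed. In the half-plane $|F|\le C/y$, and on the disc $|F|\le2n^{-1/3}$. The harmonic measure of the disc seen from $\mathrm iy$ is at least $cy$, by comparison with the Green function of the half-plane. Hence $|\Psi(y)|\le Cn^{-cy}$, and integration gives $C(\log n)^{-p}$.

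If $\mu$ is supported on $[0,\infty)$, then $w\mapsto F(w^2)$ is holomorphic in the upper half-plane. It is bounded by $C(\operatorname{Im}w)^{-2}$, because $|t-w^2|=|\sqrt t-w|\,|\sqrt t+w|$. Repeat the argument at $w=\sqrt{\mathrm iy}$, using a small fixed disc about $\sqrt{2R\mathrm i}$. This gives $|\Psi(y)|\le Cn^{-c\sqrt y}$, and integration gives $C(\log n)^{-2p}$. ∎

### 7.3 Proof of Lemma 4

Let $\xi_j=K^2\sin^2(j\pi/2K)\ge j^2$ for $1\le j\le K$. Define

$$Q_0(\xi)=\xi\prod_{j=1}^K\Big(1-\frac\xi{\xi_j}\Big),\qquad Q(\xi)=Q_0(\xi)\prod_{l=1}^5\Big(1-\frac{6\xi}l\Big),\qquad\mu=\sum_{Q(\xi)=0}\frac{\delta_\xi}{Q'(\xi)}.$$

By partial fractions, $\int(z-\xi)^{-1}d\mu=1/Q(z)$. Expanding at infinity shows that $\mu$ annihilates polynomials of degree at most $K$.

The roots of $Q_0$ are Chebyshev–Lobatto points. Their barycentric weights have equal modulus, except for a factor $1/2$ at the endpoints (Berrut and Trefethen, 2004). Since $Q_0'(0)=1$, we get $|Q_0'(\xi_j)|\ge1/2$, and so $|Q'(\xi_j)|\ge c\xi_j^5$.

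At the five extra roots, $|Q'|\ge c$, because $\prod_{j\ge1}(1-5/(6j^2))>0$. Consequently $\int(1+\xi^4)\,d|\mu|\le C$. Also $\mu(\{0\})=1$, so the positive and negative parts of $\mu$ have a common mass in $[1,C]$.

Let $q\in(0,2)\setminus\{1\}$. For $q<1$, use

$$\xi^q=\frac{\sin\pi q}\pi\int_0^\infty\frac{\xi\,y^{q-1}}{\xi+y}\,dy.$$

For $q>1$, use the same formula for $\xi^{q-1}$, multiplied by $\xi$. Polynomial terms vanish against $\mu$, so in both cases

$$\Big|\int\xi^qd\mu\Big|=\frac{|\sin\pi q|}\pi\int_0^\infty\frac{y^q\,dy}{|Q(-y)|}\ge c.$$

The last step uses $|Q(-y)|\le C$ on $[0,1]$.

Normalize the two parts of $\mu$ to probability measures. For Sym, push them forward by $t=\pm\rho\sqrt\xi$ with a fair sign, and take $q=p/2$. For PSD, use $t=\rho\xi$ and $q=p$. Label the results so that $a_1>a_0$. ∎

### 7.4 Proof of Lemma 5

Switch the laws of the $t_a$ from $\pi_0$ to $\pi_1$ one at a time. At each step, reveal all the other pairs $(t_a,w_a)$, which can only increase total variation. What remains is $tww^T+Z$, with $w$ uniform on the unit sphere of a known $(r+1)$-dimensional space.

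We use the second-moment calculation for a spherical spike, as in Montanari, Reichman and Zeitouni (2015). The likelihood ratios of the shifts $tww^T$ and $t'w'w'^T$, relative to $Z$, have inner product $\exp(ntt'\langle w,w'\rangle^2/2)$. Also $\mathbb E\langle w,w'\rangle^{2l}\le2^ll!/(r+1)^l$.

The squared $L^2$ distance between the two mixture likelihood ratios is therefore

$$\sum_{l>K}\frac{(n/2)^l}{l!}\,\mathbb E\langle w,w'\rangle^{2l}\Big(\int t^l\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{l>K}\Big(\frac{nb^2}{r+1}\Big)^l\le\frac43\,4^{-K}.$$

Each switch costs at most $2^{-K}$ in total variation, and $r2^{-K}\le n^{-5}$. ∎

### 7.5 Proof of Lemma 6

Let $X,X'$ be symmetric with $\operatorname{rank}(X-X')\le2$, and put $\Lambda=1+\|X\|_{op}+\|X'\|_{op}$. We claim that

$$\|g(X)-g(X')\|_1\le C\Lambda^2.$$

For smooth $g$, use Fourier inversion and $\|e^{\mathrm iyX}-e^{\mathrm iyX'}\|_1\le|y|\,\|X-X'\|_1$. For $g=|x|^p$, use (10). The matrix

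$$X^2(X^2+y^2)^{-1}-X'^2(X'^2+y^2)^{-1}$$

has rank at most four and operator norm at most $\Lambda^2/(\Lambda^2+y^2)$, which proves the claim.

So changing one eigenvalue of $M$, or one row and column of $Z$, changes $\Gamma$ by at most $C\Lambda^4$. All moments of $\Lambda$ are bounded, which proves the first assertion.

By rotation invariance, the law of $\Gamma$ does not depend on the frame $(w_a)$, so we may fix it. Apply the Efron–Stein inequality to the $t_a$ and the rows of the upper triangle of $Z$. This gives $\operatorname{Var}_\theta\Gamma\le Cn$. Rank arguments of this kind appear in Guntuboyina and Leeb (2009).

Finally, $|M|^p=|B|^p+|A|^p$, so

$$\Gamma=\Gamma_{\rm obs}(\tilde M)-2\operatorname{tr}\big[g(\tilde M)|A|^p\big],$$

where $\Gamma_{\rm obs}$ is observable and has second moment $O(n^2)$. By Lemma 5, its two expectations differ by $o(1)$.

Let $x_i,y_l$ be the eigenvalues of $\tilde M$ and $B+Z$, and let $O_{il}$ be the squared overlaps of their eigenvectors. Then $\sum O_{il}=n$ and $\sum O_{il}(x_i-y_l)^2=\|A\|^2$. On these spectra, $g$ is Hölder of order $\chi=\min(p,1)$, with constant $C(1+\|Z\|_{op})$. Jensen's inequality gives

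$$\mathbb E_\theta\|g(\tilde M)-g(B+Z)\|^2=\mathbb E_\theta\sum_{i,l}O_{il}\big(g(x_i)-g(y_l)\big)^2\le Cn\rho^{2\chi}.$$

Moreover $\mathbb E_\theta\||A|^p\|^2\le Cn\rho^{2p}$ and $\mathbb E_\theta|A|^p=a_\theta\Pi/2$. By Cauchy–Schwarz and the independence of $A$ and $Z$,

$$2\,\mathbb E_\theta\operatorname{tr}\big[g(\tilde M)|A|^p\big]=a_\theta\,\mathbb E\operatorname{tr}[\Pi g(B+Z)]+O(n\rho^{p+\chi}).$$

Subtracting the two cases completes the proof. ∎
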